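# Fourier transform approach for partial dimension reduction with many small levels: the minimax rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Methods for partial sufficient dimension reduction assume that each level of the categorical predictor is well sampled. We consider $K$ levels with only $m$ observations each, where every level has its own predictor distribution and link function. The partial central subspace has dimension $d$, and $4\le m\le d+1$, so a linear fit on the reduced predictors within a level leaves no residual. We assume the linearity condition and a polynomial envelope for the level densities and their first $s\ge0$ derivatives. A Fourier transform estimator then attains the rate $K^{-\beta/(2\beta+d+2-m)}$, with $\beta=m-1+ms$, uniformly near every regular model. We exhibit a regular model near which no estimator has a better exponent. For $s=0$, which assumes no smoothness, the local minimax rate there is exactly $K^{-(m-1)/(m+d)}$.

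**KEYWORDS** Fourier transform; Incidental parameters; Inverse regression; Minimax rate; Partial central subspace

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a projection $PX$ that keeps all its information about a response $Y\in\mathbb R^q$. When a categorical variable $W$ is also present, the target is the partial central subspace (Chiaromonte et al. 2002). This is the smallest subspace whose projection $P$ satisfies $Y\perp\!\!\!\perp X\mid(PX,W)$.

Partial sliced inverse regression applies the method of Li (1991) within each level of $W$. Weng and Yin (2018), building on Zhu and Zeng (2006) and Zhu et al. (2010), replaced the slices by finitely many Fourier transforms of the inverse regression curve. Both procedures assume a common covariance matrix, which Wen and Cook (2007) removed. In all of this theory the number of levels is fixed and each level is large. Yet once slicing is no longer needed, it is natural to ask how small the levels can be. Households, litters and short panels give many levels of bounded size, and hence the incidental parameter problem of Neyman and Scott (1948).

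Related questions arise in multi-task learning. Rates are known for linear tasks (Tripuraneni et al. 2021), convex losses (Even and Massoulié 2025) and single-index tasks (Cai et al. 2026). For halfspace classifiers with arbitrary designs, Aliakbarpour et al. (2024) showed that $d+2$ observations per task are necessary and sufficient. A similar count occurs in panels with random coefficients. Differencing needs more periods than coefficients (Chamberlain 1992), and at equality one obtains slower rates from nearly singular designs (Graham and Powell 2012). In nonseparable panels, derivatives are identified from units whose regressors nearly coincide (Hoderlein and White 2012; Chernozhukov et al. 2019). To our knowledge, the optimal rate for the subspace is unknown when the links and designs are nonparametric and the levels are too small to difference.

We determine it for $4\le m\le d+1$ and fixed $p$, under the linearity condition and the envelope condition of Section 2.1. The contributions are as follows.

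(A) We construct a Fourier transform estimator with rate $K^{-\beta/(2\beta+d+2-m)}$, where $\beta=m-1+ms$ and the integer $s\ge0$ is the smoothness of the level densities. The rate holds uniformly near every regular model, given an initial estimate close to that model. Neither a common covariance matrix nor a coverage condition is needed, and finitely many frequencies suffice.

(B) We prove a matching lower bound near one regular model. It is sharp up to a constant when $s=0$, and up to $K^{-\varepsilon}$, for every $\varepsilon>0$, when $s\ge1$.

(C) We give consistent estimators of $d$ and of the subspace at regular models, which supply the initial estimate.

The formula says that each extra observation per level removes one dimension from the problem and adds $s+1$ orders of smoothness. One of these orders is present even when nothing in the model is smooth.

Section 2 describes the model and the estimator. Section 3 states the two bounds, and Section 4 discusses their scope. Proofs are in the Appendix.

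## 2. Methodology

### 2.1. Model and conditions

The levels $\theta_1,\dots,\theta_K$ are drawn independently from an unknown distribution $G$. At level $\theta$ we observe $m$ independent copies of $(X,Y)$ from a law that depends on $\theta$. Let $\mathbb P_G$ be the joint law of the $m$ observations from one level. We assume that the partial central subspace of $Y$ on $X$ given $\theta$ exists and has dimension $d<p$. Its orthogonal projection is $P_G$.

Suppose that $X$ has density $\pi_\theta$ at level $\theta$, and put
$$\alpha_\theta(x,\omega)=\pi_\theta(x)\,E(e^{i\omega^TY}\mid X=x,\theta),\qquad \langle x\rangle=(1+|x|^2)^{1/2}.$$
Fix an integer $s\ge0$ and a constant $L$. Let $\mathcal G$ be the class of models for which almost every level satisfies the following conditions.

- **(C1)** $E(X\mid P_GX,\theta)$ is an affine function of $P_GX$.
- **(C2)** $|\partial_x^{a}\alpha_\theta(x,\omega)|\le L(1+|\omega|)^{|a|}\langle x\rangle^{-2p-6}$ for $|a|\le s$. If $s\ge1$, these derivatives are continuous in $x$.

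Condition (C1) is the linearity condition. It holds if each level has elliptical predictors, whatever their means and covariance matrices. For $s=0$, (C2) only bounds $\pi_\theta$, and the links are arbitrary.

We call a model *regular* if it satisfies (C2) with $\max(s,1)$ in place of $s$, for some constant, and if at almost every level $P_GX$ has a positive density on the whole subspace.

Throughout,
$$4\le m\le d+1,\qquad \beta=m-1+ms,\qquad c=d+2-m,\qquad \rho_K=K^{-\beta/(2\beta+c)}.$$

Three observations would not identify the subspace. Let $y=\pm1$, and consider level densities proportional to $e^{-x^2/2}(1+a\sin x+by)$. For small $\epsilon$, draw $(a,b)$ uniformly either from $\{(\pm\epsilon,\pm\epsilon)\}$ or from $\{(\pm\sqrt2\epsilon,0),(0,\pm\sqrt2\epsilon)\}$. The two choices have the same moments up to order three, so three observations have the same law. But $X$ and $Y$ are dependent at every level in the first case and independent in the second.

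### 2.2. Estimation method

For $w=(w_3,\dots,w_m)$, put $w_2=1-\sum_{i\ge3}w_i$ and
$$R(w)=X_1-\sum_{i=2}^m w_iX_i .$$
Suppose that $P_GR(w)=0$. By (C1), the intercept and slope of the level then cancel from $R(w)$, which has mean zero given the reduced predictors and the responses. When $m\le d+1$, such a $w$ exists only on a set of configurations of codimension $c$. We therefore use configurations near that set.

Write $\widetilde f$ for the Fourier transform of $f$. Let $\kappa$ be a radial Schwartz function on $\mathbb R^d$ with $\widetilde\kappa=1$ on $|\xi|\le1$ and $\widetilde\kappa=0$ on $|\xi|\ge2$, and let $\kappa_h=h^{-d}\kappa(\cdot/h)$. Let $\varrho(w)=\varrho_0(w)\prod_{i\ge3}w_i^s$, where $\varrho_0$ is smooth, supported in $\sum_{i\ge3}|w_i|\le1/2$, and positive near $0$.

For a rank-$d$ projection $P=BB^T$, with $B^TB=I_d$, and a frequency $\zeta=(\xi_j,\omega_j)_{j\le m}$, define
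$$\Psi_h(P,\zeta)=\exp\Big\{i\sum_{j=1}^m(\xi_j^TPX_j+\omega_j^TY_j)\Big\}\int R(w)\,\kappa_h\{B^TR(w)\}\,\varrho(w)\,dw .$$
This is the transform of Weng and Yin (2018) with two changes. The standardised predictor becomes a residual, and the whole level becomes one multivariate response. Pairing a residual with functions of $(PX,Y)$ follows Ma and Zhu (2012).

Let $\nu$ be the standard normal law of $\zeta$, or the empirical law of a fixed set of $N$ draws from it. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $D$ for the derivative in $P$, and $\psi_h=E\Psi_h$. The symbol $\lesssim$ hides constants that do not depend on $K$, $h$ or $G$.

**Proposition 2.1:** *Uniformly over $G\in\mathcal G$, $P$ and $0<h\le1$, the following hold.*

1. *$\psi_h$ has a continuously differentiable limit $\psi_0$ as $h\to0$, and $\|D\psi_h-D\psi_0\|_\nu\lesssim h^{\beta-2}$.*
2. *$\|\psi_h(P_G)\|_\nu\lesssim h^\beta$.*
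3. *$E\|\Psi_h\|_\nu^2\lesssim h^{-c}$ and $E\|D\Psi_h\|_\nu^2\lesssim h^{-c-2}$.*

The bias is small because averaging over $w$ turns the densities into their Radon transforms, whose smoothing property is classical (Natterer 1986).

### 2.3. Covering and the number of frequencies

The next result takes the place of the coverage condition.

**Proposition 2.2:** *Let $G\in\mathcal G$ be regular. If $\nu$ is normal, then $D\psi_0(P_G)$ is injective. For almost every sequence of normal draws, the same holds for the empirical law of the first $N$ draws, for all large $N$.*

From now on $\nu$ is either normal or an empirical law with this property at the regular model under consideration.

### 2.4. Initial estimate and dimension

Let $g=1/\log K$ and $k_{ij}=\exp(-|Y_i-Y_j|^2/2)$. For a projection $P$ of any rank $k$, let $\hat Q(P)$ be the average over levels of
$$g^{-2k}\exp\Big\{-\frac{|P(X_1-X_2)|^2+|P(X_3-X_4)|^2}{2g^2}-\frac{|X_1-X_3|^2}{2}\Big\}(k_{13}-k_{14}-k_{23}+k_{24}).$$
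Canonne et al. (2018) likewise use four observations to estimate a squared measure of conditional dependence. Let $\hat d$ be the least rank at which $\min\hat Q\le g$, and let $\check P$ be a minimiser of that rank.

**Proposition 2.3:** *At every regular model, $\Pr(\hat d=d)\to1$ and $\check P\to P_G$ in probability.*

### 2.5. Algorithm

1. Compute $\hat d$ and $\check P$, and use $\hat d$ for $d$.
2. Set $h=K^{-1/(2\beta+c)}$, and let $\hat\psi(P,\zeta)$ be the average of $\Psi_h(P,\zeta)$ over the levels.
3. Let $\hat P$ be a stationary point of $\|\hat\psi(P)\|_\nu^2$ nearest to $\check P$.

## 3. The minimax rate

For $G_0\in\mathcal G$, let $\mathcal N_\delta(G_0)$ consist of all $G\in\mathcal G$ with
$$\mathrm{TV}(\mathbb P_G,\mathbb P_{G_0})\le\delta,\qquad \|P_G-P_{G_0}\|\le\delta .$$
Its members need not be regular.

**Theorem 3.1:** *Let $4\le m\le d+1$, and let $G_0\in\mathcal G$ be regular. There is $\delta>0$ such that, for any initial estimate $\check P$ of rank $d$,*
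$$\lim_{C\to\infty}\limsup_{K\to\infty}\sup_{G\in\mathcal N_\delta(G_0)}\Pr\nolimits_G\big(\|\check P-P_{G_0}\|\le\delta,\ \|\hat P-P_G\|>C\rho_K\big)=0 .$$
*In particular, the algorithm of Section 2.5 has error $O_p(\rho_K)$ at every regular model in $\mathcal G$.*

**Theorem 3.2:** *Let $4\le m\le d+1$, $d<p$, and let $L$ be sufficiently large. There is a regular $G_0\in\mathcal G$, with identical levels and a scalar response taking $d+1$ values, such that for every $\delta>0$*
$$\liminf_{K\to\infty}\ \inf_{\hat P}\ \sup_{G\in\mathcal N_\delta(G_0)}\Pr\nolimits_G\big(\|\hat P-P_G\|\ge r_K\big)\ge\frac14 .$$
*The infimum is over all estimators, and $r_K$ is as follows.*

1. *If $s=0$, then $r_K=c_0K^{-(m-1)/(m+d)}$ for some $c_0>0$.*
2. *If $s\ge1$, then $r_K=K^{-\varepsilon}\rho_K$ for any fixed $\varepsilon>0$.*

Taking $\check P=P_{G_0}$ in Theorem 3.1 shows that $\beta/(2\beta+c)$ is the local minimax exponent at this $G_0$. For example, when $d=5$ the exponents are:

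| | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|
| $s=0$ | $1/3$ | $2/5$ | $5/11$ |
| $s=1$ | $7/17$ | $9/20$ | $11/23$ |

At $G_0$ the inverse regression curve spans the subspace, so the lower bound is not caused by a symmetric link. In part 2 the links can have any prescribed number of bounded derivatives. The difficulty there comes from variation of the predictor distribution across levels.

The proof obtains two nearly indistinguishable mixtures by duality, in the manner of Lepski et al. (1999). Its main step is a sharp bound for the Fourier transform of a truncated matrix pseudoinverse (Lemma A.2).

## 4. Discussion

The linearity condition remains useful in levels that are too small for any linear regression on the reduced predictors. Nearly affinely dependent observations carry the information, and the Fourier transform extracts it with the optimal exponent. The formula gives $1/2$ at $m=d+2$, where an exact residual becomes available; we have not treated that case.

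The results have limits. The lower bound is proved near one regular model, and for $s\ge1$ it loses an arbitrarily small power of $K$. The dimension $p$ is fixed, the bandwidth uses $s$, and both optimisation steps are nonconvex. Adaptation to $s$, unequal level sizes and numerical performance remain to be studied.

## Appendix

### A.1. The upper bound

**Lemma A.1:** *Let $\lambda$ be a Schwartz function with $\widetilde\lambda$ supported in $1\le|\xi|\le2$, let $\lambda_h=h^{-d}\lambda(\cdot/h)$, and let $Q$ be a polynomial. Suppose that $f_1,\dots,f_m$ and their derivatives up to order $s$ are bounded by $\langle t\rangle^{-d-1}$ on $\mathbb R^d$. Then*
$$\Big|\iint Q(w)\varrho(w)\,\lambda_h\Big(t_1-\sum_{i\ge2}w_it_i\Big)\prod_i f_i(t_i)\,dt\,dw\Big|\lesssim h^{\beta-1}.$$

**Proof:** By Fourier inversion, the integral is a constant multiple of
$$\iint Q(w)\varrho(w)\widetilde\lambda(-h\xi)\widetilde f_1(\xi)\prod_{i\ge2}\widetilde f_i(-w_i\xi)\,dw\,d\xi .$$
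Put $\xi=\sigma_1e$, with $|e|=1$, and $\sigma_i=-w_i\sigma_1$. Then $\sum\sigma_i=0$ and $d\xi\,dw=\sigma_1^{d-m+1}d\sigma_1d\sigma_3\cdots d\sigma_m\,de$. Also $\widetilde f_i(\sigma e)=\widetilde g_{i,e}(\sigma)$, where $g_{i,e}(x)$ is the integral of $f_i$ over the hyperplane $e^Tt=x$. The integral becomes
$$h^{m-d-1}\iint a_e(h\sigma)\prod_{i\ge3}(h\sigma_i)^s\prod_{i}\widetilde g_{i,e}(\sigma_i)\,d\sigma\,de .$$
The functions $a_e$ are bounded in $C_c^\infty$, and $|\sigma_1|,|\sigma_2|\in[1/2,3]$ on their supports.

Insert in each variable a smooth cutoff equal to one on these supports, with the first two cutoffs vanishing near zero. Then expand $a_e$ as a Fourier integral, whose $L^1$ norm is bounded. Each term has the form $\int\prod_iG_i(x)\,dx$, where $G_i$ is a translate of a filtered version of $g_{i,e}$.

For $i\ge3$ the filter includes $(h\,d/dx)^s$, so $\|G_i\|_\infty\lesssim h^s$. For $i=1,2$, Plancherel's theorem gives
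$$\int\|G_i\|_2^2\,de\lesssim\int_{|\xi|\asymp1/h}|\widetilde f_i(\xi)|^2|\xi|^{1-d}d\xi\lesssim h^{d-1+2s}.$$
By Cauchy–Schwarz the total power of $h$ is $(m-d-1)+(m-2)s+(d-1+2s)=\beta-1$. ■

**Proof of Proposition 2.1:** The kernel $h\,\partial_h\kappa_h$ has the form $\lambda_h$ of Lemma A.1. Condition on $\theta$, expand $R(w)$, and integrate out $(I-P)X_i$ and $Y_i$. By (C2), the resulting functions $f_i$ satisfy the hypothesis of the lemma, up to a polynomial factor in $|\zeta|$. Hence $\|h\,\partial_h\psi_h\|_\nu\lesssim h^{\beta-1}$.

A derivative in $P$ adds one monomial in the predictors and at most one factor $h^{-1}$, and the kernel keeps its Fourier support. Thus $\|h\,\partial_hD\psi_h\|_\nu\lesssim h^{\beta-2}$. Since $\beta\ge3$, integrating in $h$ proves part 1.

At $P=P_G$, (C1) gives $E(X\mid B^TX,Y,\theta)=a_\theta+b_\theta B^TX$. The slope $b_\theta$ is bounded, because (C2) bounds the covariance matrix above and below. We may therefore replace $R(w)$ by $b_\theta z$, where $z=B^TR(w)$. Now $z\kappa_h(z)=h\lambda_h(z)$ with $\lambda(z)=z\kappa(z)$, and $\widetilde\lambda$ is supported in $1\le|\xi|\le2$. Lemma A.1 proves part 2.

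For part 3, write the square as a double integral over $w,w'$. The marginal densities of $t_i=B^TX_i$, weighted by $\langle X_i\rangle^4$, are bounded and integrable. Integrating out $t_1$ leaves $(|\kappa|*|\kappa|)_h$ evaluated at $\sum_{i\ge3}(w_i-w_i')(t_i-t_2)$. Next integrate out the $t_i$ with the largest $|w_i-w_i'|$. This gives the bound $\min(h^{-d},|w-w'|^{-d})$. Its integral over $w,w'$ is $O(h^{m-2-d})=O(h^{-c})$, since $m-2<d$. The derivative is treated in the same way, with an extra factor $h^{-2}$. ■

**Proof of Proposition 2.2:** Use coordinates $X=(T,U)$, with $T\in\mathbb R^d$ in the partial central subspace, and write $E(U\mid T,\theta)=a+bT$. For a $d\times(p-d)$ matrix $A$, let $P_A$ correspond to the index $T+AU$. Suppressing $\theta$, put
$$\alpha_A(t,\omega)=\int\alpha(t-Au,u,\omega)\,du,\qquad e_A(t,\omega)=\int(u-a-bt)\,\alpha(t-Au,u,\omega)\,du .$$
Then $e_0=0$.

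Let $n=(1,-w_2,\dots,-w_m)$ and $t_1=\sum_{i\ge2}w_it_i$, and take each $\xi_j$ in the subspace. Since $\sum n_i=0$ and $\sum n_it_i=0$, the $U$-component of $\psi_0(P_A,\zeta)$ is
$$E\iint\varrho(w)e^{i\sum\xi_j^Tt_j}\sum_in_i\,e_A(t_i,\omega_i)\prod_{j\ne i}\alpha_A(t_j,\omega_j)\,dt_2\cdots dt_m\,dw+O(|A|^2).$$
Let $\pi(t)=\alpha_0(t,0)$, $r=\alpha_0/\pi$ and $V(t)=\mathrm{Cov}(U\mid T=t,\theta)$. Regularity allows differentiation under the integral. The derivative of $e_A$ at zero in the direction $A$ satisfies
$$\dot e(t,\omega)=r(t,\omega)\,\dot e(t,0)-\pi(t)V(t)A^T\nabla r(t,\omega).\tag{A1}$$

Suppose that the derivative of $\psi_0$ in the direction $A$ vanishes $\nu$-almost everywhere, with $\nu$ normal. By continuity it vanishes for all $\zeta$. The map $(w,t_2,\dots,t_m)\mapsto(t_1,\dots,t_m)$ is injective where $t_2,\dots,t_m$ are affinely independent, which holds almost everywhere. Uniqueness of Fourier transforms and continuity therefore give
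$$E\sum_in_i\,\dot e(t_i,\omega_i)\prod_{j\ne i}\alpha_0(t_j,\omega_j)=0$$
for all $w$ near zero and all $t_2,\dots,t_m$.

Take $w=0$, so that $t_1=t_2=t$, and take $(\omega_1,\omega_2)=(\omega,0)$. By (A1),
$$E\Big[\pi(t)^2V(t)A^T\nabla r(t,\omega)\prod_{j\ge3}\alpha_0(t_j,\omega_j)\Big]=0 .$$
Set $t_j=t$ for $j\ge4$ and $\omega_j=0$ for $j\ge5$. Subtract the identity with $(\omega_3,\omega_4)=(0,-\omega)$ from the one with $(-\omega,0)$. Differentiating in $t_3$ at $t$ along the columns of $A$, and taking the trace, yields
$$E\big[\pi(t)^m\,(A^T\nabla r)^*V(t)(A^T\nabla r)\big]=0 .$$
Since $\pi>0$ and $V$ is positive definite, $A^T\nabla r=0$ at almost every level. By continuity this holds simultaneously for all $(t,\omega)$. Minimality of the partial central subspace forces $A=0$.

Finally, a sequence of normal draws is almost surely dense. The common kernel of the derivatives at these frequencies is therefore zero. It is an intersection of finite-dimensional spaces, so finitely many frequencies already give zero. ■

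**Proof of Proposition 2.3:** Let $x'=Px+gPv+(I-P)v$, and put
$$D_\theta(\xi,\omega)=\iint e^{i\xi^Tx}\{\alpha_\theta(x,\omega)\pi_\theta(x')-\pi_\theta(x)\alpha_\theta(x',\omega)\}e^{-|Pv|^2/2}\,dv\,dx .$$
The two pairs of observations are independent given $\theta$. Hence $E\hat Q(P)=Q(g,P):=E|D_\theta(\xi,\omega)|^2$, with $(\xi,\omega)$ standard normal.

By dominated convergence, $Q$ is jointly continuous in $(g,P)$, including at $g=0$. Fourier uniqueness shows that $Q(0,P)=0$ exactly when $E(e^{i\omega^TY}\mid X,\theta)$ is a function of $(PX,\theta)$ for all $\omega$. This means that the range of $P$ contains that of $P_G$.

At $P=P_G$, the bound on first derivatives gives $|D_\theta|\lesssim g(1+|\omega|)$, so $Q(g,P_G)\lesssim g^2$. The summands of $\hat Q$ are bounded by $4g^{-2p}$. Their Lipschitz constants in $P$ have mean $O(g^{-2p-2})$. Hoeffding's inequality on a net gives $\sup_P|\hat Q-Q|=o_p(g)$. Both conclusions follow by compactness. ■

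**Proof of Theorem 3.1:** With the chosen $h$, we have $h^\beta=(Kh^c)^{-1/2}=\rho_K$. Proposition 2.1 gives $\|\hat\psi(P_G)\|_\nu=O_p(\rho_K)$ uniformly in $G$.

We next show that $\sup_P\|D\hat\psi-D\psi_h\|_\nu\to0$ in probability, uniformly in $G$. By (C2), a level contains some $|X_i|>K^{1/(d+4)}$ with probability $o(1/K)$. We may thus set the contributions of such levels to zero. By Cauchy–Schwarz this changes the mean by $O(h^{\beta-1})$.

The remaining summands are bounded by $Ch^{-d-1}K^{2/(d+4)}$, and their Lipschitz constants are polynomial in $K$. We use Bernstein's inequality in Hilbert space (Pinelis 1994). For independent centred summands bounded by $b$, with total second moment $v$, the norm of the sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$. On a net of polynomial size this gives a deviation of order
$$h^{\beta-1}\sqrt{\log K}+h^{-d-1}K^{2/(d+4)-1}\log K .$$
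This tends to zero because $h^{-d-1}\le K^{(d+1)/(d+4)}$.

Work in a chart $A$ centred at $P_{G_0}$, and let $J=D\psi_0(P_{G_0})$ under $G_0$. For fixed $h_0$, the derivative $D\psi_{h_0}$ is uniformly continuous in $P$ and in $\mathbb P_G$ for total variation, by the moment bounds. Proposition 2.1(1) transfers this property to $D\psi_0$. We can therefore fix a small ball on which $D\hat\psi$ is as close to $J$ as we wish, with probability tending to one uniformly over $\mathcal N_\delta(G_0)$.

Since $J$ is injective, the mean value formula shows that every stationary point in this ball satisfies $|A-A_G|\lesssim\|\hat\psi(P_G)\|_\nu$. The same formula shows that the minimiser over the ball is interior, so such a point exists. If $\delta$ is small relative to the radius, the stationary point nearest to $\check P$ lies in the ball. ■

### A.2. Two lemmas on multipliers

For an $r\times d$ matrix $Z$ with $r\le d$, write $\Delta(Z)=\det(ZZ^T)^{1/2}$ and $Z^+=Z^T(ZZ^T)^{-1}$. Let $Z_l$ be its rows. Fix a smooth $\varphi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Take $h$ small.

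**Lemma A.2:** *Let $\chi_0\in C_c^\infty(\mathbb R^{r\times d})$ and $H=\chi_0Z^+\{1-\varphi(\Delta/h)\}$. For every fixed $n$ the following hold.*

1. *The set $\{Z\in\operatorname{supp}\chi_0:\Delta\le w\}$ has volume $O(w^{d-r+1})$.*
2. *$\int(1+h|\xi|)^n|\widetilde H(\xi)|\,d\xi\lesssim h^{-r}$.*
3. *If $r\ge3$, part 2 holds for $H\prod_{l=1}^rZ_{l,j_l}/|Z_l|^2$ with an extra factor $\log^r(1/h)$, for any indices $j_l$.*

**Proof:** We have $\Delta=\prod x_l$, where $x_l$ is the distance of $Z_l$ from the span of the earlier rows. On bounded sets, $x_l$ has density $O(x^{d-l})$. Integrating $x_r$ first gives $w^{d-r+1}\prod_{l<r}\int_0^Cx^{r-l-1}dx$. This proves part 1.

For part 2, decompose $H=\sum_wH_w$ over dyadic $w$ with $h\le w\lesssim1$, where
$$H_w=\chi_0Z^+\{\varphi(\Delta/2w)-\varphi(\Delta/w)\}.$$
Let $\mathcal D(\xi)=\det(I+\xi\xi^T)$. This is the sum of the squares of all minors of $\xi$, including the empty one.

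Fix $Z_0$ in the support of $H_w$. Then
$$H_w(Z_0+E)=H_w(Z_0g),\qquad g=I_d+Z_0^+E .$$
Write $Z_0=LQ$, where $Q$ has orthonormal rows. We have
$$(Z_0g)^+=(Qg)^+L^{-1},\qquad \Delta(Z_0g)=\Delta(Z_0)\Delta(Qg).$$
Hence every derivative of $H_w(Z_0g)$ in $g$, at the identity, is $O(1/w)$.

By the chain rule, $\partial_E=(Z_0^+)^T\partial_g$. By the Cauchy–Binet formula, a minor of $\partial_E$ is a combination of minors of $\partial_g$ whose coefficients are minors of $Z_0^+$. The singular values of $Z_0$ are bounded and their product is of order $w$. So each minor of $Z_0^+$, whatever its size, is $O(1/w)$. It follows that $|\mathcal D(i\partial)^jH_w|\lesssim w^{-1-2j}$. Part 1 and Plancherel's theorem now give
$$\|(1+w^2\mathcal D)^j\widetilde H_w\|_2\lesssim w^{-1+(d-r+1)/2}.\tag{A2}$$

We claim that $\{\mathcal D\le\Lambda^2\}$ has volume $O(\Lambda^{d+r-1})$ for $\Lambda\ge1$. Let $\xi_l$ be the rows of $\xi$, viewed as column vectors, and substitute
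$$\xi_l=\Big(I+\sum_{i<l}\xi_i\xi_i^T\Big)^{1/2}v_l .$$
Then $\mathcal D^{1/2}=\prod\langle v_l\rangle$, and the Jacobian is $\prod\langle v_l\rangle^{r-l}$. Integrating $v_1$ first leaves $\Lambda^{d+r-1}\prod_{l\ge2}\int\langle v\rangle^{-d-l+1}dv$, which proves the claim.

Consequently $\|(1+w^2\mathcal D)^{-j}\|_2\lesssim w^{-(d+r-1)/2}$ for large $j$. Also $(1+h|\xi|)^2\lesssim1+w^2\mathcal D$. Cauchy–Schwarz and (A2) bound the weighted $L^1$ norm of $\widetilde H_w$ by $Cw^{-r}$. Summing over $w$ proves part 2.

For part 3, the $g$-derivatives of the new factor are $O(\prod|Z_l|^{-1})$. On the support of $H_w$, each $|Z_l|\gtrsim w$. Polar coordinates in each row, together with part 1, give
$$\int_{\operatorname{supp}H_w}\prod_l|Z_l|^{-2}dZ\lesssim w^{d-r+1}\Big(\int_{w/C}^{C}x^{r-4}dx\Big)^r .$$
For $r\ge3$ this changes (A2) by at most a factor $\log^r(1/h)$. ■

Let $M(t)\propto\langle t\rangle^{-2p-5}$ be a probability density on $\mathbb R^d$. Put $z(t)=(1,t)/\langle t\rangle\in S^d$ and $z_i=z(t_i)$. For a function $g(t,v,y)$, which need not depend on all three arguments, define
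$$\|g\|_{n,s}=\max_{|\alpha|+j\le n}\ \sup\ h^{(|\alpha|+j-s)_+}\langle t\rangle^{|\alpha|}|\partial_t^\alpha\partial_v^jg| .$$
These norms are submultiplicative up to constants, and $\|g\|_{n,0}\le\|g\|_{n,s}\le h^{-s}\|g\|_{n,0}$. The norm $\|\cdot\|_{n,n}$ does not involve $h$.

Fix $n$. The *cost* of a function $H(t_1,\dots,t_k)$ is the infimum of $\int\prod_i\|g_i^x\|_{n,0}\,d\lambda(x)$ over all representations $H=\int\prod_ig_i^x(t_i)\,d\lambda(x)$ with $\lambda\geq 0$. Cost is also submultiplicative up to constants. By Fourier inversion, smooth functions of $(z_1,\dots,z_k)$ have bounded cost.

**Lemma A.3:** *For $1\le k\le m$ there is a function $\chi(t_1,\dots,t_k)\in[0,1]$, with $M^{\otimes k}(\chi>0)\lesssim h^{d+2-k}$, for which the following hold.*

1. *There are $\mathbb R^{d+1}$-valued functions $H^{(i)}$, of cost $O(h^{1-k})$, with $H^{(i)}\cdot z_l=\delta_{il}(1-\chi)$.*
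2. *If $k=m$, there are finitely many $\mathbb R^{d+1}$-valued functions $H_j$, of cost $O\{h^{1-m}\log^m(1/h)\}$, and fixed smooth functions $p_j$ on $S^d$, with*
$$\sum_jp_j(z_i)\,H_j\cdot z_l=\delta_{1i}\delta_{1l}(1-\chi).$$

**Proof:** For $k=1$, take $H^{(1)}=z_1$ and $\chi=0$.

For $k\ge2$, cover $(S^d)^k$ by finitely many sets $\{\min_i|e\cdot z_i|>c_1\}$, with $e\in S^d$, and take a smooth partition of unity $\phi_e$ subordinate to them. On such a set the points $x_i=z_i/(e\cdot z_i)-e$ lie in a bounded part of $e^\perp\cong\mathbb R^d$. Let $Z$ have rows $x_l-x_1$ for $l\ge2$, and put $\chi=\sum_e\phi_e\varphi\{\Delta(Z)/h\}$. The points $x_i$ have bounded densities under $M$, so Lemma A.2(1) gives the measure bound.

Put $\upsilon_l=\delta_{il}/(e\cdot z_l)$ and $b=Z^+(\upsilon_l-\upsilon_1)_{l\ge2}$. The vector $(\upsilon_1-b\cdot x_1)e+b$ has inner product $\delta_{il}$ with $z_l$. Multiply it by $\phi_e\{1-\varphi(\Delta/h)\}$ and sum over $e$ to obtain $H^{(i)}$.

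Since $ZZ^+=I$, each component of $H^{(i)}$ is a smooth combination of entries of the matrix $H$ in Lemma A.2, with $r=k-1$. Fourier inversion writes these entries as integrals of products of plane waves in the $x_l$. After a smooth cutoff to the chart, a wave of frequency $\xi$ has $\|\cdot\|_{n,0}$ norm $O\{(1+h|\xi|)^n\}$. Lemma A.2(2) therefore gives the cost.

For part 2, use in each chart the interpolation polynomial
$$\prod_{l\ge2}\frac{(x-x_l)\cdot(x_1-x_l)}{|x_1-x_l|^2},$$
which equals $\delta_{1i}$ at $x=x_i$. Take the $p_j$ to be the monomials in $x$, smoothly cut off to the chart. Take the $H_j$ to be the corresponding coefficients times the part of $H^{(1)}$ from that chart. Lemma A.2(3) applies because $m-1\ge3$. ■

### A.3. The lower bound

**Proof of Theorem 3.2:** We take $p-d-1$ coordinates of $X$ to be standard normal and independent of everything else, and omit them. Write $X=(T,U)\in\mathbb R^d\times\mathbb R$ and $v=u/\langle t\rangle$. Let $t^{(j)}$ be the coordinates of $t$.

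*The centre.* Let $\gamma$ be a symmetric density on $[-1,1]$ that is positive in the interior. For $s=0$ take it smooth on $\mathbb R$, and for $s\ge1$ take $\gamma\propto(1-v^2)^{s+2}$. For $y=1,\dots,d$ put
$$f_0(t,y)=\frac{1}{d+1}\Big(1+\frac{t^{(y)}}{2d\langle t\rangle}\Big),$$
and give the remaining probability to $y=0$. Under $G_0$, every level has the law $P_0$ with density $M(t)\gamma(v)f_0(t,y)$ in $(t,v,y)$. This model is regular, and its partial central subspace is the $t$-space.

*Reduction by duality.* Set $h^{2\beta+c}=c_2/K$, where $c_2$ is a small constant. We shall define two convex sets $\mathcal C_0,\mathcal C_1$ of mixtures of $m$-fold product laws. Their indices will differ by an angle of order $\tau$, and every member of $\mathcal C_0$ will be at least $\frac12P_0^{\otimes m}$.

Regard these laws as density ratios in $L^2(P_0^{\otimes m})$. For a symmetric function $F$, write $F(Q)=\int F\,dQ^{\otimes m}$. Suppose that
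$$\inf_{\mathbb Q\in\mathcal C_1}\int F\,d\mathbb Q-\sup_{\mathbb Q\in\mathcal C_0}\int F\,d\mathbb Q\lesssim h^{\beta+c/2}\tag{A3}$$
for all symmetric $F$ of norm at most one with $F(P_0)=0$. The separation theorem then gives members of the two sets at $L^2$ distance $O(h^{\beta+c/2})$. Their $\chi^2$ divergence is $O(c_2/K)$, so their $K$-fold products are within $1/3$ in total variation if $c_2$ is small. Le Cam's two-point argument then bounds the error below by a multiple of $\tau$.

We repeatedly use polarisation. If a homogeneous polynomial of degree $m$ is bounded by $\mathcal A$ on a ball of fixed radius in a normed space, then its symmetric multilinear form has norm $O(\mathcal A)$. This follows by taking a mixed finite difference of order $m$.

**Case $s=0$.** Put $\tau=\epsilon_0h^{m-1}$ and $J=m+d$, with $\epsilon_0$ to be chosen. We first construct levels in which $E(U\mid T,Y)$ is affine in $T$. Conditional independence is restored in Step 4.

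*Step 1: the levels.* Choose $\phi_0,\dots,\phi_J\in C_c^\infty(-1/2,1/2)$ with $\int v^i\phi_j=\delta_{ij}$ for $0\le i,j\le J$. The function $\phi(v\mid\ell)=\sum_j\ell^j\phi_j(v)$ has the same moments as a point mass at $\ell$, up to order $J$. For $a\in\mathbb R^{d+1}$, define signed densities in $(t,u,y)$ by
$$S_a[g]=\frac{Mg}{\langle t\rangle}\,\phi(v\mid a\cdot z),\qquad D_a[g]=\frac{Mg}{\langle t\rangle}\,\partial_\ell\phi(v\mid a\cdot z),\qquad B=P_0-S_0[f_0].$$
Let $\mathcal P$ consist of the normalised densities
$$S_a[f_0+g]+(1+b)B,\qquad |a|,\ |b|,\ \|g\|_{J,0}\le\eta,$$
where $g=g(t,y)$. For small $\eta$ they are comparable with $P_0$. They satisfy $E(U\mid T,Y)=a\cdot(1,T)$.

We modify each $P\in\mathcal P$ so that it has the same property for the index $T'=T+\tau Ue_1$, where $e_1$ is the first coordinate vector. Define
$$\mathcal VQ(t',y)=\frac1{M(t')\langle t'\rangle}\int\{u-a\cdot(1,t)\}\,Q(t,u,y)\,du,\qquad t=t'-\tau ue_1 .$$
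If $\mathcal VQ=0$, then $E_Q(U\mid T',Y)$ is affine in $T'$.

Expand in $\tau$, noting that $|u|\le2\langle t'\rangle$ on the supports. The moment conditions on $\phi$ cancel all terms of order below $J$ for $S_a$. Hence
$$\mathcal VS_a[g]=O\{(\tau/h)^J\|g\|_{J,0}\},\qquad \mathcal VB=\tau g_B,\qquad \mathcal VD_a[g]=g+\tau\mathcal Og .$$
Here $\|g_B\|_{n,n}\lesssim1$ and $\|\mathcal Og\|_{n,n}\lesssim\|g\|_{n+1,n+1}$ for every $n$. With $g_a=-\sum_{j<J}(-\tau\mathcal O)^jg_B$, we get $\mathcal V(B+\tau D_a[g_a])=O(\tau^{J+1})$.

The remaining error is $O\{(\tau/h)^J\}$. Remove it exactly by adding a multiple, depending on $(t',y)$, of $M(t')\langle t'\rangle^{-1}\phi_1(u/\langle t'\rangle)$. Both corrections have zero mass. We obtain a probability density
$$P^\tau=P+\tau D_a[g_P]+O(h^{m+d})P_0,\qquad \|g_P\|_{J,0}\lesssim1,\qquad \mathcal VP^\tau=0 .\tag{A4}$$

*Step 2: the effect of the modification.* Let $\mathcal A=\sup_{\mathcal P}F-\inf_{\mathcal P}F$, so that $|F|\le\mathcal A$ on $\mathcal P$. Regarding $F$ as a multilinear form, polarisation gives
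$$|F(S_a[g_1],\dots,S_a[g_k],B,\dots,B)|\lesssim\mathcal A\prod_i\|g_i\|_{J,0}\qquad(|a|\le\eta).$$
The form is a polynomial in $a$ of bounded degree, so its $a$-derivatives obey the same bound. It can be written as
$$\sum_y\int\Phi(t,y;a\cdot z_1,\dots,a\cdot z_k)\prod_ig_i(t_i,y_i)M(t_i)\,dt .$$
Here $\Phi(t,y;\ell)$ is a polynomial in $\ell$, whose coefficients are bounded in $L^2$ by Cauchy–Schwarz. Replacing $S_a$ by $D_a$ in the first $j$ places replaces $\Phi$ by $\partial_{\ell_1}\cdots\partial_{\ell_j}\Phi$.

By Lemma A.3(1),
$$\prod_{i\le j}(H^{(i)}\cdot\nabla_a)\,\Phi=(1-\chi)^j\,\partial_{\ell_1}\cdots\partial_{\ell_j}\Phi .$$
Expand the multipliers into products and absorb the factors into the $g_i$. Apply Cauchy–Schwarz on $\{\chi>0\}$. For bounded $\|g_i\|_{J,0}$, a form with $j\ge1$ factors $D_a$ is therefore $O(\mathcal Ah^{-j(m-1)}+h^{c/2})$. Expanding (A4) gives
$$\sup_{P\in\mathcal P}|F(P^\tau)-F(P)|\lesssim\epsilon_0\mathcal A+h^{(m+d)/2}.\tag{A5}$$

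*Step 3: the mixtures.* Assume $\delta\le1$. Let $\mathcal C_0$ give weight $1-\delta/2$ to $P_0$, and weight $\delta/2$ to an arbitrary finite mixture over $\mathcal P$. Define $\mathcal C_1$ in the same way from $P_0^\tau$ and the $P^\tau$. By (A5), the left side of (A3) is at most
$$C\epsilon_0\mathcal A+Ch^{(m+d)/2}-\delta\mathcal A/2 .$$
For small $\epsilon_0$ this proves (A3), since $\beta+c/2=(m+d)/2$.

*Step 4: conditional independence.* We hide the remaining dependence at a fine scale, a device also used by Shah and Peters (2020). Let $Q$ be a level in one of the two selected mixtures, written in terms of its own index, $T$ or $T'$. Partition the index space into cubes of side $\epsilon$. Give the cubes independent uniform labels in $\{0,\dots,d\}$. Replace $Q$ by the normalised version of
$$Q'=(d+1)\,Q\cdot\mathbf 1\{y=\text{label of the cube containing the index}\}.$$
The response is now a function of the index, and (C1) holds. The total mass of $Q'$ is bounded above and below, so (C2) holds for a fixed $L$. Almost surely the labels jump across faces in all $d$ orientations. Hence the partial central subspace is exactly the index space.

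As $\epsilon\to0$, the mass of $Q'$ tends to one in probability. The average of $Q'^{\otimes m}$ over the labels equals $Q^{\otimes m}$, except where two indices share a cube. On that set it is at most $(d+1)^mQ^{\otimes m}$, and the probability of the set tends to zero. We can therefore make the change in each mixture smaller than $1/(100K)$ in total variation.

For large $K$ both models lie in $\mathcal N_\delta(G_0)$. Their subspaces are separated by $\tau\asymp K^{-(m-1)/(m+d)}$, which proves part 1.

**Case $s\ge1$.** Fix $\varepsilon>0$, put $\tau=h^{\beta+2\varepsilon}$, and choose an integer $J$ with $J\varepsilon\ge2\beta+c$. Densities are now taken relative to $\mu=M(t)\gamma(v)\,dt\,dv$ times counting measure in $y$.

*Step 1: the levels.* Let $\sigma^2=\int v^2\gamma$. For $g(t,v)$ with $\int vg\gamma\,dv=0$, put $\bar g=\int g\gamma\,dv$ and
$$\pi_a[g]=g+(a\cdot z)\,\bar g\,v/\sigma^2 .$$
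For $0\le j\le J$, let $n_j=s+J-j$. Let $\mathcal P_j$ consist of the normalised densities $\pi_a[g](t,v)f(t,y)$ with
$$|a|,\quad \|g-1\|_{n_j,s},\quad \|f-f_0\|_{n_j,n_j}\le\eta .$$
For small $\eta$, these levels satisfy $Y\perp\!\!\!\perp U\mid T$ and $E(U\mid T)=a\cdot(1,T)$. They satisfy (C2) with a constant independent of $J$ and $h$. Increasing all the $n_j$ by a fixed amount makes the links as smooth as desired and does not affect the argument.

Let $\Lambda_\lambda$ be the linear flow generated by $u\,\partial_{t^{(1)}}+t^{(1)}\partial_u$. It preserves the support $\{u^2\le\langle t\rangle^2\}$. In the coordinates $(t,v)$ its generator is
$$v\langle t\rangle\,\partial_{t^{(1)}}+\frac{t^{(1)}}{\langle t\rangle}(1-v^2)\,\partial_v ,$$
whose divergence relative to $\mu$ is a constant times $vt^{(1)}/\langle t\rangle$. Hence $F_\lambda=F\circ\Lambda_\lambda$ has bounded $L^2$ norm for $|\lambda|\le1$. The image of a level under $\Lambda_\tau$ again satisfies (C1) and (C2), and its index is turned by an angle of order $\tau$.

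*Step 2: the derivative along the flow.* We claim that, for $j<J$ and $P\in\mathcal P_j$,
$$\Big|\frac{d}{d\lambda}F_\lambda(P)\Big|\lesssim h^{-\beta-\varepsilon}\mathcal A+h^{c/2},\qquad \mathcal A=\sup_{\mathcal P_{j+1}}|F_\lambda| .\tag{A6}$$
Put $n=n_{j+1}$ and, ignoring the bounded normalising constant, write $P=\pi_a[g]f$. The derivative is a sum of two terms of the form $mF_\lambda(q\phi,P,\dots,P)$, according as the generator acts on $\pi_a[g]\mu$ or on $f$. In both terms
$$\|q(t,v)\|_{n,0}\lesssim1,\qquad \|\phi(t,y)\|_{n,n}\lesssim1 .$$
The first of these bounds uses $s\ge1$. Decompose $q=\pi_a[g']+R(t)v/\sigma^2$, where
$$g'=q-\frac{v}{\sigma^2}\int vq\gamma\,dv,\qquad R=\int vq\gamma\,dv-(a\cdot z)\int q\gamma\,dv .$$
Both $g'$ and $R$ have bounded $\|\cdot\|_{n,0}$ norm.

For a function $\phi'(t,y)$, consider
$$I=\int F_\lambda\prod_l\pi_a[g_l](t_l,v_l)\Big\{\sum_i\phi'(t_i,y_i)\prod_{l\ne i}f(t_l,y_l)\Big\}\,d\mu^{\otimes m}.$$
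Polarise in $g$ and in $f$, and use the symmetry of $F_\lambda$ and the polynomial dependence on $a$. This gives
$$|I|+|\nabla_aI|\lesssim\mathcal A\,\|\phi'\|_{n,n}\prod_l\|g_l\|_{n,s}\lesssim\mathcal Ah^{-ms}\|\phi'\|_{n,n}\prod_l\|g_l\|_{n,0}.$$
The map $\pi_a$ commutes with multiplication by functions of $t$. We may therefore insert any multiplier in these integrals at the price of its cost.

Apply Lemma A.3(2), with $\phi'=p_k(z)\phi$ and $g_l=g$ for $l\ge2$, in two ways.

- Take $g_1=g'$, insert $H_k\cdot z_1$ in $I$, and sum over $k$. The result is the integral defining $F_\lambda(\pi_a[g']\phi,P,\dots,P)$, with an extra factor $1-\chi$.
- Take $g_1=R$, insert $H_k$ in $\nabla_aI$ as an inner product, and sum over $k$. The result is the integral defining $F_\lambda(Rv\phi/\sigma^2,P,\dots,P)$, with the same extra factor.

Both results are $O\{\mathcal Ah^{-ms}h^{1-m}\log^m(1/h)\}$. The omitted parts are supported on $\{\chi>0\}$, and so are $O(h^{c/2})$ by Cauchy–Schwarz. This proves (A6).

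*Step 3: the mixtures.* Put
$$\mathcal A_j=\sup_{\mathcal P_j}|F|,\qquad \mathcal E_j=\sup_{0\le\lambda\le\tau}\sup_{\mathcal P_j}|F_\lambda-F| .$$
We have $\mathcal E_J\lesssim1$. Integrating (A6) gives
$$\mathcal E_j\lesssim h^\varepsilon(\mathcal A_{j+1}+\mathcal E_{j+1})+\tau h^{c/2}\qquad(j<J).$$
With $\delta_j=h^{j\varepsilon/2}$, iteration yields
$$\sum_{j=0}^J\delta_j\mathcal E_j\lesssim h^{\varepsilon/2}\sum_{j=1}^J\delta_j\mathcal A_j+h^{J\varepsilon/2}+\tau h^{c/2}.$$

Let $\mathcal C_0$ give weight $\delta_j$ to an arbitrary finite mixture over $\mathcal P_j$, for $1\le j\le J$, and the remaining weight to $P_0$. Let $\mathcal C_1$ be its image under $\Lambda_\tau$. Since $P_0\in\mathcal P_j$ and $F(P_0)=0$, the oscillation of $F$ on $\mathcal P_j$ is at least $\mathcal A_j$. The left side of (A3) is therefore at most
$$\sum_{j=0}^J\delta_j\mathcal E_j-\sum_{j=1}^J\delta_j\mathcal A_j ,$$
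which is bounded above by $Ch^{\beta+c/2}$ for small $h$. This proves (A3).

The component $P_0$, or its image, ensures that the partial central subspace of each selected mixture is the whole index space. Both models lie in $\mathcal N_\delta(G_0)$ for large $K$. Their separation is of order $\tau\asymp K^{-(\beta+2\varepsilon)/(2\beta+c)}$, which exceeds any fixed multiple of $K^{-\varepsilon}\rho_K$ for large $K$. This proves part 2. ■
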